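# The group-sparse recovery threshold of block diagonal random matrices in an arbitrary basis

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every orthonormal basis, we determine up to logarithmic factors how many rows a block diagonal matrix with i.i.d. subexponential entries needs in order to have the stable null space property for group-sparse vectors. The answer is expressed through a deterministic norm defined by a semidefinite program, and it is not governed by coherence. In some bases close to the canonical one, $L$ blocks give exact recovery from the same order of measurements as a dense matrix, although the restricted isometry property needs $L$ times as many, up to a logarithm. For a square root of the Hadamard matrix, about $s/\sqrt L$ rows per block are necessary and sufficient at sparsity $s$.

## 1 Introduction

Let $\mathcal I=\{\mathcal I_1,\dots,\mathcal I_G\}$ be a partition of $[N]$ into groups of size at most $g$. A vector $x\in\mathbb C^N$ is $s$-group sparse if it is supported on at most $s$ groups. To reconstruct it from $y=Ax$, one usually solves

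$$\min_{z\in\mathbb C^N}\ \|z\|_{\mathcal I,1}:=\sum_{i=1}^G\|z_{\mathcal I_i}\|_2\qquad\text{subject to } Az=y.\tag{1.1}$$

We say that $A$ gives *exact recovery* if every $s$-group sparse $x$ is the unique solution of (1.1). For $g=1$, a dense matrix with i.i.d. subgaussian entries achieves this with $O(s\log(eN/s))$ rows, and no matrix does better [9, Chapters 9 and 10]. Subexponential entries give the same rate [8].

When a signal is divided among $L$ sensors, the measurement matrix takes the form

$$\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_L),\qquad \Phi_l\in\mathbb R^{m\times d},\qquad N=dL.\tag{1.2}$$

One observes $y=\Phi\Psi x$, where the unitary matrix $\Psi$ is the sparsity basis. Write $\Psi_l$ for its $l$-th block of $d$ rows. Unless stated otherwise, the entries of the $\Phi_l$ are i.i.d. with mean $0$, variance $1$ and subexponential norm at most $\tau$. The constants $C,c>0$ depend only on $\tau$.

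The known bounds that take $\Psi$ into account use the restricted isometry property (RIP) and a coherence parameter. Eftekhari, Yap, Rozell and Wakin [7] proved such a bound for subgaussian entries. Chun and Adcock [2] refined it to $m\gtrsim s\mu^2\log^2(2s)\log^2N$, where $\mu=\max_{l,j}\|\Psi_le_j\|_2$. Koep, Behboodi and Mathar [12] treated group sparsity. For subexponential entries, Dai, Diao and Wang obtained a bound that is the same for all bases.

**Theorem 1** (Theorem 2 in [3]). *If $m\ge C\max\big(gLs\log\frac{dL}{gs},\log\eta^{-1}\big)$, then $\Phi\Psi$ gives exact recovery with probability at least $1-\eta$.*

These are all sufficient conditions. We ask for the actual requirement: *given $\Psi$, how many rows per block does recovery need?* In particular, must $\Psi$ be incoherent for the sensors to share the work?

The proof of Theorem 1 suggests where to look. It confines $\frac1m\|\Phi\Psi z\|_1$ between $c\|z\|_2$ and $C\sqrt L\|z\|_2$. The gap arises because the mean is of order $\sum_l\|\Psi_lz\|_2$. This sum can be large even when almost all the energy of $\Psi z$ lies in one block, which coherence does not detect. Moreover, the blocks may be reweighted without changing the kernel. We show that the best weighted sum answers the question.

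Let $P_l=\Psi_l^*\Psi_l$. Let $Q_i$ be the coordinate projection onto $\mathcal I_i$, and put $Q_S=\sum_{i\in S}Q_i$.

**Definition 1.1.** Let $k>0$. A weight $w\in[0,\infty)^L$ is *$k$-admissible* if there are positive semidefinite matrices $X,Y$ such that

$$\sum_lw_l^2P_l\preceq X+Y,\qquad \operatorname{tr}(Q_iX)\le k\ \ (i\in[G]),\qquad \operatorname{tr}(P_lY)\le kw_l^2\ \ (l\in[L]).\tag{1.3}$$

Set

$$\|z\|_{\Psi,k}=\sup\Big\{\sum_lw_l\|\Psi_lz\|_2:\ w\text{ is $k$-admissible}\Big\}\in[0,\infty].$$

We compare the null space constant of a matrix $A$,

$$\nu_s(A)=\max\big\{\|Q_Sh\|_{\mathcal I,1}:\ |S|\le s,\ \|h\|_{\mathcal I,1}\le1,\ Ah=0\big\},$$

with the deterministic quantity

$$\Theta_s(k)=\max\big\{\|Q_Sz\|_{\mathcal I,1}:\ |S|\le s,\ \|z\|_{\mathcal I,1}\le1,\ \|z\|_{\Psi,k}\le1\big\}.$$

Exact recovery is equivalent to $\nu_s(A)<1/2$. The stable null space property asks that $\nu_s(A)$ stay below $1/2$ by a fixed margin (see Lemma 3.1). The function $\Theta_s$ is nonincreasing and vanishes for $k\ge d$. Our main result is a two-sided comparison.

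**Theorem 2.** *Let $\Psi$ be any unitary matrix, $\mathcal I$ any group partition, and $k\ge1$.*

*(i) If $m\ge Ck\log N\log^2(eL)$, then $\nu_s(\Phi\Psi)\le\Theta_s(k)$ with probability at least $1-e^{-cm}$.*

*(ii) If $0<\varepsilon\le1$ and $m+\log^2N\le c\varepsilon^2k$, then $\nu_s(\Phi\Psi)\ge\Theta_s(k)-\varepsilon$ with probability at least $0.9$.*

**Remark 1.1.** Let $\kappa=\min\{k\in\mathbb N:\Theta_s(k)<1/2\}$. By (i), exact recovery holds with high probability once $m\ge C\kappa\log N\log^2(eL)$. By (ii), if $\nu_s(\Phi\Psi)\le1/2-2\varepsilon$ with probability greater than $0.1$, then $m+\log^2N\ge c\varepsilon^2\kappa$. Thus $\kappa$ is the threshold of the individual basis, and it does not depend on the law of the entries. We do not claim that the logarithms are optimal, and the converse needs the margin $\varepsilon$.

The next two theorems evaluate the threshold for bases whose coherence is of the largest possible order. No margin is needed there.

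**Theorem 3.** *Let the groups be consecutive intervals of length $g$, where $g$ divides $d$. Assume $d\ge gsL$ and $0<\theta\le1/4$, and put*

$$k_\theta=\frac{gs}{1+\theta^2L}.$$

*(i) If $L$ is even, there is a unitary $\Psi$ with $\|\Psi-I\|\le\theta$ such that $m\ge C\max(k_\theta,1)\log(eG/s)$ implies $\nu_s(\Phi\Psi)\le1/3$ with probability at least $1-e^{-cm}$.*

*(ii) For every unitary $\Psi$ with $\|\Psi-I\|\le\theta$, exact recovery fails with probability at least $0.9$ if $m+\log^2N\le ck_\theta$.*

*(iii) Let $\Psi$ be as in (ii), let $\Phi$ be any matrix of the form (1.2), and let $B$ be any matrix with $mL$ columns. Suppose that $\alpha\|x\|_2\le\|B\Phi\Psi x\|_2\le\beta\|x\|_2$ for all $s$-group sparse $x$, where $0<\alpha\le\beta\le\alpha/(2\theta)$. Then $m\ge3gs/4$.*

**Remark 1.2.** Take $g=1$, $\theta=1/10$ and $L\le s$. Part (i) gives recovery from $mL=O(s\log(eN/s))$ measurements in total, which is optimal among all matrices. The bounds in [2, 7, 12] require at least of order $Ls$ measurements for this basis, and Theorem 1 requires at least of order $L^2s$. By (iii), the RIP with distortion $5$ needs $3Ls/4$ measurements even after preconditioning. Kernels that have the null space property but belong to no RIP matrix were first constructed by Cahill, Chen and Wang [1]. Other gaps between the RIP and recovery appear in [5, 14].

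**Theorem 4.** *Let $g=1$, let $L$ be a power of $4$, let $d\ge L^2$ be a power of $2$, and let $s\le\sqrt N/10$. Let $H=H_L\otimes H_d$ be the orthogonal Walsh–Hadamard matrix, and put $\Psi=(I+\mathrm iH)/\sqrt2$, so that $\Psi^2=\mathrm iH$.*

*If $m\ge C\max(s/\sqrt L,1)\log(eN/s)$, then $\nu_s(\Phi\Psi)\le1/3$ with probability at least $1-e^{-cm}$. If $m+\log^2N\le cs/\sqrt L$, then exact recovery fails with probability at least $0.9$.*

The rate $s/\sqrt L$ is the geometric mean of the rates $s$ for $I$ and $s/L$ for $H$.

Theorem 2 also contains a coherence bound for subexponential entries. Exceptional groups may be left out of the coherence at an additive cost.

**Corollary 1.** *For $J\subsetneq[G]$, let $\mu_J=\max_{l,\,i\notin J}\|\Psi_lQ_i\|_F$ and $\eta_J=\max_l\|\Psi_lQ_J\|_F^2$. If $m\ge C(1+s\mu_J^2+\eta_J)\log N\log^2(eL)$, then $\nu_s(\Phi\Psi)\le1/3$ with probability at least $1-e^{-cm}$.*

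Our sufficient conditions rest on a weighted form of the lower $\ell_1/\ell_2$ isometry bound of [3, 8], which we prove by the small-ball method of [5, 13, 14]. For the converse, we move a given vector into the kernel at small $\ell_{\mathcal I,1}$ cost, as in the quotient property [18]. The metric for this correction comes from the dual of (1.3). Its normalization resembles the implicit regularization equation for dense random projections in [4].

## 2 Preliminaries

### 2.1 Notations

We assume $N\ge3$ and $1\le s\le G$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The coordinate projection onto the $l$-th block is $D_l$. Thus the $P_l=\Psi^*D_l\Psi$ are mutually orthogonal projections of rank $d$ with sum $I$, and $\|P_lz\|_2=\|\Psi_lz\|_2$.

The rows of $\Phi_l$ are $a_{l1}^\top,\dots,a_{lm}^\top$, and $a$ denotes a vector with the same law as $a_{11}$. With independent random signs $\epsilon_{lj}$, put

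$$\xi_l=m^{-1/2}\sum_{j=1}^m\epsilon_{lj}a_{lj},\qquad \xi=(\xi_1,\dots,\xi_L)\in\mathbb R^N.$$

We also use

$$\Omega_s=\{z:\|z\|_2=1,\ \|z\|_{\mathcal I,1}\le3\sqrt s\},\qquad \lambda_s=\min_{z\in\Omega_s}\Big(\sum_l\|\Psi_lz\|_2\Big)^2\in[1,L].$$

Sort the groups of $z\in\Omega_s$ by decreasing norm and take them $s$ at a time. This standard decomposition writes $z=\sum_jz^{(j)}$, with $s$-group sparse pieces satisfying

$$\sum_j\|z^{(j)}\|_2\le\|z\|_2+s^{-1/2}\|z\|_{\mathcal I,1}\le4.\tag{2.1}$$

### 2.2 Subexponential random variables

The subexponential norm of a random variable $\zeta$ is $\inf\{t>0:\mathbb Ee^{|\zeta|/t}\le2\}$.

**Lemma 2.1.** *For complex vectors $y$ and matrices $M$ of the appropriate sizes:*

*(i) $\mathbb E\min(|a^\top y|,t)\ge c\min(\|y\|_2,t)$ for $t>0$.*

*(ii) $(\mathbb E\|M\xi\|_2^p)^{1/p}\le C\sqrt p\,\|M\|_F$ for $2\le p\le m$.*

*(iii) If $\|M\|\le1\le\|M\|_F$, then $\mathbb P\{\|Ma\|_2^2\le\frac12\|M\|_F^2\}\le2e^{-c\|M\|_F}$.*

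*Proof.* (i) We have $\mathbb E|a^\top y|^2=\|y\|_2^2$ and $\mathbb E|a^\top y|^4\le C\|y\|_2^4$. The Paley–Zygmund inequality gives $\mathbb P\{|a^\top y|\ge\|y\|_2/2\}\ge c$.

(ii) Condition on the signs and apply Bernstein's inequality [17, Theorem 2.8.1] to the real and imaginary parts of $\xi^\top y$. This bounds its $L_p$ norm by $C(\sqrt p+p/\sqrt m)\|y\|_2\le2C\sqrt p\,\|y\|_2$. Sum the squares over the rows of $M$, using the triangle inequality in $L_{p/2}$.

(iii) By [10, Proposition 1.1], every real symmetric $W$ satisfies

$$\mathbb P\{|a^\top Wa-\operatorname{tr}W|\ge t\}\le2\exp\Big(-c\min\Big(\frac{t^2}{\|W\|_F^2},\sqrt{\frac t{\|W\|}}\Big)\Big).$$

Take $W=\operatorname{Re}(M^*M)$ and $t=\|M\|_F^2/2$. Here $\|W\|\le1$ and $\|W\|_F\le\|M\|_F$. ∎

### 2.3 Suprema of bounded processes

We use the following consequence of Talagrand's inequality, in the version of Klein and Rio.

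**Lemma 2.2** ([11, Theorem 1.1]). *Let $f_1,\dots,f_n$ be independent, centered, continuous real processes on a compact set. Assume $|f_j|\le b$ and $\sup_z\sum_j\mathbb Ef_j(z)^2\le V$. Then $Z=\sup_z\sum_jf_j(z)$ satisfies*

$$\mathbb P\{Z>2\mathbb EZ+C(\sqrt{Vu}+bu)\}\le e^{-u},\qquad u>0.$$

## 3 Null space property and admissible weights

This section is deterministic. We first recall the standard null space criterion (cf. [6, 9]).

**Lemma 3.1.** *A matrix $A$ gives exact recovery if and only if $\nu:=\nu_s(A)<1/2$. In that case, for every $x$ and every $|S|\le s$, each solution $\hat x$ of (1.1) satisfies*

$$\|\hat x-x\|_{\mathcal I,1}\le\frac2{1-2\nu}\|Q_{S^c}x\|_{\mathcal I,1}.$$

*Proof.* For $h\in\ker A$, the triangle inequality gives

$$\|x+h\|_{\mathcal I,1}\ge\|x\|_{\mathcal I,1}+(1-2\nu)\|h\|_{\mathcal I,1}-2\|Q_{S^c}x\|_{\mathcal I,1}.$$

This proves sufficiency and the error bound. If $\nu\ge1/2$ is attained at $(h,S)$, then $-Q_{S^c}h$ has the same measurements as $Q_Sh$ and no larger norm. ∎

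**Lemma 3.2.** *(i) If $k\ge d$, every weight is $k$-admissible. If $k<d$, every $k$-admissible $w$ satisfies $\sum_lw_l^2\le kG/(d-k)$.*

*(ii) If $w$ is $k$-admissible and $0\le v\le w$ coordinatewise, then $\sum_lv_lP_l=A+B$, where $\|Q_iA\|_F^2\le k$ for all $i$ and $\|P_lB\|_F^2\le kw_l^2$ for all $l$.*

*Proof.* (i) For $k\ge d$, take $X=0$ and $Y=\sum_lw_l^2P_l$. For $k<d$, taking traces in (1.3) gives $d\sum_lw_l^2\le kG+k\sum_lw_l^2$.

(ii) Put $V=\sum_lv_lP_l$ and $T=X+Y$, and let $T^+$ be the pseudoinverse. Since $V^2\preceq T$, the range of $V$ lies in that of $T$. Hence $V=A+B$ with $A=XT^+V$ and $B=YT^+V$. Moreover,

$$AA^*=XT^+V^2T^+X\preceq XT^+X\preceq X,$$

where the last step uses $0\preceq X\preceq T$. Likewise $BB^*\preceq Y$. The bounds now follow from (1.3). ∎

The converse in Theorem 2 rests on the following dual description of the norm.

**Lemma 3.3.** *Let $z\ne0$ and $\|z\|_{\Psi,k}\le1$. There are a positive definite matrix $Z$ and positive numbers $q_i,r_l$ such that*

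$$Z\preceq\sum_iq_iQ_i,\qquad Z\preceq\sum_lr_lP_l,\qquad\operatorname{tr}(P_lZ)=kr_l\quad(l\in[L]),\tag{3.1}$$

$$\Big(\sum_iq_i\Big)\Big(\sum_l\frac{\|\Psi_lz\|_2^2}{r_l}\Big)\le5.\tag{3.2}$$

*Proof.* By Lemma 3.2(i), $k<d$ and the admissible weights form a bounded set. We can therefore choose $b_l>\|\Psi_lz\|_2$ such that $\sum_lb_lw_l\le2$ for every admissible $w$.

Put $u_l=w_l^2$. Consider maximizing the concave function $\sum_lb_l\sqrt{u_l}$ over the convex domain $\{u\ge0,\ X\succeq0,\ Y\succeq0\}$, subject to (1.3). These constraints are affine in $(u,X,Y)$. They hold strictly at $u_l=k/(4N)$, $X=kI/(2N)$, $Y=0$. Lagrange duality under Slater's condition [16, Section 8.3] gives multipliers $Z\succeq0$, $q_i\ge0$, $r_l\ge0$ such that, on the whole domain,

$$\sum_l(b_l\sqrt{u_l}-p_lu_l)+k\sum_iq_i+\operatorname{tr}\Big[\Big(Z-\sum_iq_iQ_i\Big)X\Big]+\operatorname{tr}\Big[\Big(Z-\sum_lr_lP_l\Big)Y\Big]\le2,$$

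where $p_l=\operatorname{tr}(P_lZ)-kr_l$.

Boundedness in $X$ and $Y$ gives the two inequalities in (3.1). Boundedness in $u_l$ gives $p_l>0$. Maximizing in $u$ at $X=Y=0$ yields

$$k\sum_iq_i+\sum_l\frac{b_l^2}{4p_l}\le2,\qquad\text{hence}\qquad\Big(\sum_iq_i\Big)\Big(\sum_l\frac{kb_l^2}{p_l}\Big)\le4.$$

For $\delta>0$, put $Z'=Z+\delta I$, $q_i'=q_i+\delta$ and

$$r_l'=\frac{\operatorname{tr}(P_lZ')}k=r_l+\frac{p_l+\delta d}k\ge\max\Big(r_l+\delta,\frac{p_l}k\Big).$$

The triple $(Z',q',r')$ satisfies (3.1), and it satisfies (3.2) when $\delta$ is small. ∎

The constant weight $\sqrt{k/g}$ is always admissible, with $X=(k/g)I$ and $Y=0$. For the bases in Theorems 3 and 4 it is essentially the largest one.

**Lemma 3.4.** *Let the groups be consecutive intervals of length $g$, where $g$ divides $d$. If $|\Psi_{jj}|^2\ge1/2$ for all $j$ and $2kL\le d$, then*

$$\|z\|_{\Psi,k}\le2\sqrt{k/g}\,\sum_l\|\Psi_lz\|_2.$$

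*Proof.* Let $w,X,Y$ satisfy (1.3). Lemma 3.2(i) gives $\sum_lw_l^2\le2kL/g$, so $\operatorname{tr}Y\le2k^2L/g\le kd/g$. Each block consists of $d/g$ groups, so $\operatorname{tr}(D_lX)\le kd/g$. Since $\operatorname{tr}(D_lP_l)=\|D_l\Psi D_l\|_F^2\ge d/2$, we obtain

$$w_l^2d/2\le\operatorname{tr}(D_lX)+\operatorname{tr}Y\le2kd/g.$$

Thus $w_l\le2\sqrt{k/g}$ for every $l$. ∎

## 4 The kernel of a block diagonal matrix with subexponential entries

Roughly speaking, the kernel lies in the set where $\|\cdot\|_{\Psi,k}$ is small, and it passes close to each fixed point of that set.

**Theorem 5.** *(i) If $k\ge1$ and $m\ge Ck\log N\log^2(eL)$, then with probability at least $1-e^{-cm}$,*

$$\|h\|_{\Psi,k}\le\|h\|_{\mathcal I,1}\qquad\text{for all }h\in\ker\Phi\Psi.$$

*(ii) If $m\ge C\max(gs/\lambda_s,1)\log(eG/s)$, then with probability at least $1-e^{-cm}$ we have $\frac1m\|\Phi\Psi z\|_1\ge c\sqrt{\lambda_s}$ for all $z\in\Omega_s$, and $\nu_s(\Phi\Psi)\le1/3$.*

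*(iii) Let $k\ge C(m+\log^2N)$, and fix $z$ with $\|z\|_{\Psi,k}\le1$. With probability at least $0.9$, there is $h\in\ker\Phi\Psi$ such that*

$$\|z-h\|_{\mathcal I,1}\le C\sqrt{(m+\log^2N)/k}.$$

The next three subsections supply one lemma each, after which we prove the theorem.

### 4.1 The weighted lower bound

For a compact set $K\subset\mathbb C^N$ and $v\in[0,\infty)^L$, let

$$\omega(K,v)=\mathbb E\sup_{z\in K}\Big|\sum_lv_l\,\xi_l^\top\Psi_lz\Big|.$$

**Lemma 4.1.** *Let $t,u>0$ and $\sigma^2=\sup_{z\in K}\sum_l\min(v_l\|\Psi_lz\|_2,t)^2$. With probability at least $1-e^{-u}$, all $z\in K$ satisfy*

$$\frac1m\sum_lv_l\|\Phi_l\Psi_lz\|_1\ge c_0\sum_l\min(v_l\|\Psi_lz\|_2,t)-C_0\Big(\frac{\omega(K,v)}{\sqrt m}+\sigma\sqrt{\frac um}+\frac{tu}m\Big),$$

*where $c_0,C_0>0$ depend only on $\tau$.*

*Proof.* Put $\varphi(\zeta)=\min(|\operatorname{Re}\zeta|,t)+\min(|\operatorname{Im}\zeta|,t)$, so that $\min(|\zeta|,t)\le\varphi(\zeta)\le2\min(|\zeta|,t)$. Let $F(z)=\sum_{l,j}\varphi(v_la_{lj}^\top\Psi_lz)$. Then, using Lemma 2.1(i),

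$$F(z)\le2\sum_lv_l\|\Phi_l\Psi_lz\|_1,\qquad\mathbb EF(z)\ge cm\sum_l\min(v_l\|\Psi_lz\|_2,t).$$

Symmetrization and the contraction principle [15, Theorem 4.12], applied to each of the two terms of $\varphi$, give

$$\mathbb E\sup_{z\in K}\big(\mathbb EF(z)-F(z)\big)\le C\sqrt m\,\omega(K,v).$$

The summands of $F$ are independent and lie in $[0,2t]$. Their variances add up to at most $4m\sigma^2$. Lemma 2.2 completes the proof. ∎

### 4.2 The width estimates

Let $K_k=\{z:\|z\|_{\mathcal I,1}\le1,\ \|z\|_{\Psi,k}\le1\}$.

**Lemma 4.2.** *(i) If $m\ge2\log N$ and $0\le v\le w$ for some $k$-admissible $w$, then $\omega(K_k,v)\le C\sqrt{k\log N}$.*

*(ii) If $m\ge2\log(eG/s)$, then $\omega(\Omega_s,\mathbf 1)\le C\sqrt{gs\log(eG/s)}$.*

*Proof.* (i) Take $A,B$ from Lemma 3.2(ii). Then $\sum_lv_l\xi_l^\top\Psi_lz=((A+B)\Psi^*\xi)^*z$, and $P_lB=0$ whenever $w_l=0$. For $z\in K_k$ we have $\sum_i\|Q_iz\|_2\le1$ and $\sum_lw_l\|P_lz\|_2\le1$. Hence

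$$\Big|\sum_lv_l\xi_l^\top\Psi_lz\Big|\le\max_i\|Q_iA\Psi^*\xi\|_2+\max_{l:\,w_l>0}\frac{\|P_lB\Psi^*\xi\|_2}{w_l}.$$

Each maximum involves at most $N$ matrices of Frobenius norm at most $\sqrt k$. By Lemma 2.1(ii) with $p=2\log N$, each has expectation at most $CN^{1/p}\sqrt{pk}$.

(ii) Let $p=2\log(eG/s)$. By (2.1), Hölder's inequality and Lemma 2.1(ii),

$$\omega(\Omega_s,\mathbf 1)\le4\,\mathbb E\max_{|S|=s}\|Q_S\Psi^*\xi\|_2\le4\sqrt s\Big(\frac1s\sum_i\mathbb E\|Q_i\Psi^*\xi\|_2^p\Big)^{1/p}\le C\sqrt{spg}\,(G/s)^{1/p}.$$

Since $(G/s)^{1/p}\le\sqrt e$, the claim follows. ∎

### 4.3 The projection onto the rows

**Lemma 4.3.** *Let $M_1,\dots,M_L\in\mathbb C^{N\times d}$ satisfy $\sum_lM_lM_l^*\preceq I$ and $\|M_l\|_F^2=k$. Assume $m\ge\log N$ and $k\ge C(m+\log^2N)$. Let $\Pi$ be the orthogonal projection onto the span of $\{M_la_{lj}:l\in[L],\,j\in[m]\}$. For each fixed $y\in\mathbb C^N$, with probability at least $0.9$,*

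$$\|\Pi y\|_2^2\le\frac{Cm}k\sum_l\|M_l^*y\|_2^2.$$

*Proof.* We expose the rows in a random order. Extend each block by infinitely many independent rows. At each step $j=1,\dots,n$, where $n=16mL$, choose an independent uniform index $l_j\in[L]$ and expose the next unused row $a^{(j)}$ of that block. Let $\mathcal F_j$ be the resulting filtration. Let $\Pi_j$ be the projection onto the span of $M_{l_1}a^{(1)},\dots,M_{l_j}a^{(j)}$, with $\Pi_0=0$.

By Chernoff's bound, every block is chosen at least $m$ times, except with probability at most $Le^{-7m}\le0.01$. On this event $\Pi\preceq\Pi_n$.

Put $x_j=(I-\Pi_{j-1})M_{l_j}a^{(j)}$. Let $\mathcal G_j$ be the event that $\|x_i\|_2^2\ge k/4$ for all $i\le j$. For a fixed matrix $B$ with $N$ rows, define

$$\rho(B)=\sum_l\|M_l^*B\|_F^2,\qquad\Delta_j(B)=\mathbf 1_{\mathcal G_j}\frac{\|B^*x_j\|_2^2}{\|x_j\|_2^2},\qquad F_j(B)=\sum_{i\le j}\Delta_i(B),$$

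where $\Delta_j(B)=0$ off $\mathcal G_j$. The $x_j$ are the Gram–Schmidt vectors of the exposed sequence. Therefore $F_j(B)\le\|\Pi_jB\|_F^2$, with equality on $\mathcal G_j$. Since $a^{(j)}$ is isotropic and $\sum_lM_lM_l^*\preceq I$,

$$\mathbb E[\Delta_j(B)\mid\mathcal F_{j-1}]\le\mathbf 1_{\mathcal G_{j-1}}\frac4{kL}\sum_l\|M_l^*(I-\Pi_{j-1})B\|_F^2\le\frac8{kL}\big(\rho(B)+F_{j-1}(B)\big).\tag{4.1}$$

First take $B=y$. Iterating (4.1) and using $128m\le k$ gives

$$\mathbb EF_n(y)\le(e^{128m/k}-1)\rho(y)\le\frac{256m}k\rho(y).\tag{4.2}$$

Next take $B=M_l$. Then $\rho(M_l)\le k$, $F_{j-1}(M_l)\le k$ and $0\le\Delta_j(M_l)\le\|M_l\|^2\le1$. By (4.1), each increment has conditional mean at most $16/L$. Since $e^x\le1+2x$ on $[0,1]$, it follows that $\mathbb Ee^{F_n(M_l)}\le e^{512m}$. Thus

$$\mathbb P\{\max_lF_n(M_l)>k/2\}\le Le^{512m-k/2}.$$

Consider the $\mathcal F_{j-1}$-measurable event $\mathcal G_{j-1}\cap\{\max_lF_{j-1}(M_l)\le k/2\}$. On it, every matrix $(I-\Pi_{j-1})M_l$ has operator norm at most $1$ and squared Frobenius norm at least $k/2$. By Lemma 2.1(iii), the conditional probability that $\|x_j\|_2^2<k/4$ is then at most $2e^{-c\sqrt k}$. Summing over the first step at which this happens, we get

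$$\mathbb P(\mathcal G_n^c)\le Le^{512m-k/2}+2ne^{-c\sqrt k}\le0.04,$$

because $n\le kN$ and $k\ge C(m+\log^2N)$.

On $\mathcal G_n$ we have $\|\Pi_ny\|_2^2=F_n(y)$. By (4.2) and Markov's inequality, $F_n(y)\le5120(m/k)\rho(y)$ except with probability at most $0.05$. The three exceptional probabilities add up to at most $0.1$. ∎

*Proof of Theorem 5.* Fix $c_1>0$ such that $C_0(\sqrt{c_1}+c_1)\le c_0/4$.

(i) Suppose first that $k>d/2$. Apply Lemma 4.1 to the unit sphere of the range of $P_l$, with $v=e_l$, $t=1$ and $u=c_1m$. Here $\omega\le\sqrt d$ and $\sigma=1$, so the lower bound is positive. Hence all the $\Phi_l$ are injective, except with probability at most $Le^{-c_1m}\le e^{-cm}$. The claim is then trivial.

Now let $k\le d/2$, and put $\gamma=\log(eL)$. For $j\in[L]$, let $\mathcal V_j$ be the set of vectors $v\ge0$ such that

- $v$ has exactly $j$ nonzero coordinates,
- every coordinate is an integer multiple of $1/(4\sqrt L)$, and
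- $v\le w$ for some $k$-admissible $w$.

By Lemma 3.2(i), the coordinates are at most $\sqrt N$. Hence $|\mathcal V_j|\le(4NL)^j$.

For each $v\in\mathcal V_j$, apply Lemma 4.1 with $K=K_k$, $t=t_j:=1/(2j\gamma)$ and $u=c_1mj$. We have $\sigma\le t_j\sqrt j$, so the last two error terms contribute at most $c_0jt_j/4$. By Lemma 4.2(i) and the assumption on $m$, the first contributes at most $c_0/(8\gamma)=c_0jt_j/4$. The total failure probability is at most

$$\sum_{j\ge1}(4NL)^je^{-c_1mj}\le e^{-cm}.$$

Outside this event, for every $j$, every $v\in\mathcal V_j$ and every $z\in K_k$,

$$v_l\|\Psi_lz\|_2\ge t_j\ \text{ for all }l\in\operatorname{supp}v\quad\Longrightarrow\quad\Phi\Psi z\ne0.\tag{4.3}$$

Suppose that $h\in\ker\Phi\Psi$ and $\|h\|_{\Psi,k}>\|h\|_{\mathcal I,1}$. Rescale so that $\|h\|_{\Psi,k}=1$. Then $h\in K_k$. Choose an admissible $w$ with $\sum_lw_l\|\Psi_lh\|_2\ge3/4$, and round each $w_l$ down to a multiple $w_l'$ of $1/(4\sqrt L)$. Since $\sum_l\|\Psi_lh\|_2\le\sqrt L$, we still have $\sum_lw_l'\|\Psi_lh\|_2\ge1/2$.

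As $\sum_{j\le L}t_j\le1/2$, there is a $j$ for which the $j$-th largest term of this sum is at least $t_j$. Restricting $w'$ to the indices of the $j$ largest terms gives a vector $v\in\mathcal V_j$ that contradicts (4.3).

(ii) Apply Lemma 4.1 with $K=\Omega_s$, $v=\mathbf 1$, $t=1$ and $u=c_1m$. Then $\sigma=1$, and the main term is at least $c_0\sqrt{\lambda_s}$. By Lemma 4.2(ii) and $\lambda_s\ge1$, the error terms total at most $c_0\sqrt{\lambda_s}/2$. This proves the first claim. In particular, the kernel misses $\Omega_s$. Every kernel vector therefore satisfies $\|Q_Sh\|_{\mathcal I,1}\le\sqrt s\|h\|_2\le\|h\|_{\mathcal I,1}/3$ for $|S|\le s$.

(iii) We may assume $z\ne0$. Adding rows only shrinks the kernel, so we may work with $m'=m+\lceil\log N\rceil$ rows per block. Take $Z,q,r$ from Lemma 3.3 and put

$$M_l=r_l^{-1/2}Z^{1/2}\Psi_l^*,\qquad y=Z^{-1/2}z.$$

By (3.1), $\|M_l\|_F^2=k$ and $\sum_lM_lM_l^*=Z^{1/2}(\sum_lr_lP_l)^{-1}Z^{1/2}\preceq I$. Also $M_l^*y=r_l^{-1/2}\Psi_lz$.

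Let $\Pi$ be as in Lemma 4.3, and set $f=Z^{1/2}\Pi y$ and $h=z-f$. For every row,

$$a_{lj}^\top\Psi_lh=r_l^{1/2}(M_la_{lj})^*(y-\Pi y)=0,$$

so $h$ lies in the kernel. The Cauchy–Schwarz inequality and $(\sum_iq_iQ_i)^{-1}\preceq Z^{-1}$ give

$$\|f\|_{\mathcal I,1}^2\le\Big(\sum_iq_i\Big)\sum_i\frac{\|Q_if\|_2^2}{q_i}\le\Big(\sum_iq_i\Big)\|\Pi y\|_2^2.$$

By Lemma 4.3 and (3.2), this is at most $Cm'/k$ with probability at least $0.9$. ∎

## 5 Proofs of the main results

*Proof of Theorem 2.* Part (i) follows directly from Theorem 5(i).

For (ii), let $z$ and $S$ attain $\Theta_s(k)$. By Theorem 5(iii), with probability at least $0.9$ there is $h\in\ker\Phi\Psi$ with $\|z-h\|_{\mathcal I,1}\le\varepsilon/2$. Since $\Theta_s(k)\le1$,

$$\nu_s(\Phi\Psi)\ge\frac{\Theta_s(k)-\varepsilon/2}{1+\varepsilon/2}\ge\Theta_s(k)-\varepsilon.\qquad∎$$

*Proof of Theorem 3.* (i) Let $U$ be a Haar orthogonal matrix of size $N/2$. For a fixed real unit vector $x$, both $Ux$ and $U^\top x$ are uniform on the sphere. By spherical concentration [17, Theorem 5.1.4], a given block of $d$ coordinates of either vector has norm greater than $(\sqrt2+t)/\sqrt L$ with probability at most $2e^{-ct^2d}$.

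Take a $1/2$-net of the unit sphere in each coordinate subspace of dimension $gs$. Since $d/(gs)\ge L$, we have $N/(gs)\le(d/(gs))^2$. Hence these nets can be chosen with at most $(5eN/(gs))^{gs}\le e^{3d}$ points in total. Take a union bound over these points and the $L\le d$ blocks, with $t$ a large absolute constant. It yields a $U$ for which the symmetric orthogonal matrix

$$H=\begin{pmatrix}0&U^\top\\U&0\end{pmatrix}$$

satisfies $\|D_lHx\|_2\le CL^{-1/2}\|x\|_2$ for all $l$ and all real $gs$-sparse $x$. The same bound holds for complex $x$, because $H$ is real. By (2.1), $\max_l\|D_lHz\|_2\le4C/\sqrt L$ for $z\in\Omega_s$.

Put $\Psi=e^{\mathrm i\theta H}=\cos\theta\,I+\mathrm i\sin\theta\,H$. Then $\|\Psi-I\|\le\theta$. For $z\in\Omega_s$ the number $z^*Hz$ is real, so

$$\sin\theta\le|\cos\theta\,z^*Hz+\mathrm i\sin\theta|=|(Hz)^*\Psi z|\le\frac{4C}{\sqrt L}\sum_l\|\Psi_lz\|_2.$$

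Together with $\lambda_s\ge1$, this gives $\lambda_s\ge c(1+\theta^2L)$. Now apply Theorem 5(ii).

(ii) Let $z$ be supported on $s$ groups of the first block, with norm $1/s$ on each. Then $\|z\|_{\mathcal I,1}=1$ and $\|z\|_2=s^{-1/2}$. Moreover,

$$\sum_l\|\Psi_lz\|_2\le\|z\|_2+\sqrt L\,\|(\Psi-I)z\|_2\le\frac{1+\theta\sqrt L}{\sqrt s}.$$

Take $k=k_\theta/8$. We have $|\Psi_{jj}|\ge3/4$ and $2kL\le d$, so Lemma 3.4 gives $\|z\|_{\Psi,k}\le1$. Thus $\Theta_s(k)=1$. Theorem 2(ii) with $\varepsilon=1/4$ and Lemma 3.1 give the claim.

(iii) Let $A=B\Phi\Psi$ and $A'=B\Phi=A\Psi^*$. Then $\|A-A'\|_F^2\le\theta^2\|A\|_F^2\le\theta^2\beta^2N$. Average over all choices of a block and of $s$ groups inside it. This produces a set $S$ of $s$ groups in one block with

$$\|(A-A')Q_S\|_F^2\le\theta^2\beta^2gs.$$

The matrix $A'Q_S$ has rank at most $m$. So $A'$ vanishes on a subspace of the range of $Q_S$ of dimension at least $gs-m$. Summing $\|Ax\|_2^2$ over an orthonormal basis of that subspace gives

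$$\alpha^2(gs-m)\le\theta^2\beta^2gs\le\alpha^2gs/4.\qquad∎$$

*Proof of Theorem 4.* By Theorem 5(ii), the first claim follows once we show $\lambda_s\ge\sqrt L/100$. Let $z\in\Omega_s$, $y=\Psi z$ and $b=\sum_l\|D_ly\|_2$, and suppose that $b^2<\sqrt L/100$.

Put $T=\{l:\|D_ly\|_2>1/(100b)\}$ and $D=\sum_{l\in T}D_l$. Then $|T|\le100b^2$ and $\|(I-D)y\|_2\le1/10$. Every $d\times d$ block of $H$ has norm $L^{-1/2}$, so

$$\|DHy\|_2\le\sqrt{|T|}\,b/\sqrt L\le1/10.$$

Since $\sqrt2z=y-\mathrm iHy$, we can write

$$\sqrt2Dz=y+f,\qquad\sqrt2(I-D)z=-\mathrm iHy-f,\qquad\|f\|_2\le1/5.$$

It follows that $2|\langle HDz,(I-D)z\rangle|\ge1-\frac25-\frac1{25}>\frac12$. On the other hand, the entries of $H$ have modulus $N^{-1/2}$, so

$$2|\langle HDz,(I-D)z\rangle|\le\frac{2\|Dz\|_1\|(I-D)z\|_1}{\sqrt N}\le\frac{9s}{2\sqrt N}<\frac12.$$

This contradiction proves the bound on $\lambda_s$.

For the second claim we may assume $s\ge\sqrt L$. Identify $[L]$ with $\mathbb F_2^{\log_2L}$, and choose a subspace $V$ with $\sqrt L$ elements. Then $H_L\mathbf 1_V=\mathbf 1_{V^\perp}$. Choose $E\subset[d]$ with $|E|=\lfloor s/\sqrt L\rfloor$, and let $z$ be the positive multiple of $\mathbf 1_V\otimes\mathbf 1_E$ with $\|z\|_1=1$.

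This vector is $s$-sparse, $\|z\|_2\le\sqrt{2/s}$, and $\Psi z$ is supported on at most $2\sqrt L$ blocks. Hence $\sum_l\|\Psi_lz\|_2\le2L^{1/4}/\sqrt s$.

Take $k=s/(16\sqrt L)$. Then $2kL\le L\sqrt d/80\le d$ and $|\Psi_{jj}|^2\ge1/2$. Lemma 3.4 gives $\|z\|_{\Psi,k}\le1$, so $\Theta_s(k)=1$. Apply Theorem 2(ii) with $\varepsilon=1/4$. ∎

*Proof of Corollary 1.* Let $k=\max(1,36s\mu_J^2,4\eta_J)$, and fix $z$ with $\|z\|_2=1$. The matrix $\Gamma_{ll'}=\|P_lQ_JP_{l'}\|_F^2$ is nonnegative, and its column sums are at most $\eta_J\le k/4$. Put

$$u_l^0=9s\|\Psi_lz\|_2^2,\qquad u=\sum_{n\ge0}(2\Gamma/k)^nu^0.$$

Then $u\ge u^0$, $\sum_lu_l\le18s$ and $2\Gamma u\le ku$.

Let $W=\sum_lu_lP_l$, $X=2Q_{J^c}WQ_{J^c}$ and $Y=2Q_JWQ_J$. We have

$$W\preceq X+Y,\qquad\operatorname{tr}(Q_iX)\le36s\mu_J^2\le k,\qquad\operatorname{tr}(P_lY)=2(\Gamma u)_l\le ku_l.$$

Thus $(\sqrt{u_l})_l$ is $k$-admissible, and $\|z\|_{\Psi,k}\ge3\sqrt s$. By homogeneity, $\|Q_Sz\|_{\mathcal I,1}\le\sqrt s\|z\|_2\le\|z\|_{\Psi,k}/3$ for all $z$ and all $|S|\le s$. Hence $\Theta_s(k)\le1/3$, and Theorem 2(i) applies. ∎
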